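# Muon at Small Batch Size: Exact Rates under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon trains a neural network by replacing the momentum of each layer with its matrix sign. Its standard guarantees need the batch size or the momentum horizon to grow as the target gradient norm $\varepsilon$ shrinks. The entrywise sign needs no such help: under Gaussian noise of any covariance, it converges in $O(\varepsilon^{-4})$ steps at batch size one. We determine the corresponding rate for the matrix sign. Let $r\ge2$ be the largest rank a layer can have, in a model with at least two layers. Under additive Gaussian noise the worst-case number of steps is $\Theta(\varepsilon^{-2\kappa-2})$, where $\kappa=2\log_2 r+O(1)$ is given by the Radon–Hurwitz numbers. The same holds, up to a logarithm, for every fixed momentum constant. The upper bound rests on Adams' theorem about vector fields on spheres. The lower bound holds for every learning rate schedule, and a variant applies to every algorithm that sees only matrix signs of stochastic gradients. The worst-case cost of small-batch orthogonalisation is therefore quasi-polynomial in width and accuracy.

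## 1 Introduction

The parameters of a neural network come in matrices, and an optimiser can exploit this. If $M=U\Sigma V^T$ is a compact singular value decomposition, the *matrix sign* of $M$ is $\operatorname{msign}(M):=UV^T$. Stochastic spectral descent (Carlson et al., 2015) steps along the matrix sign of a stochastic gradient. Muon (Jordan et al., 2024) adds momentum.

> **Algorithm 1** Spectral descent
>
> **Input:** learning rate $\eta_k$, point $X_k$, stochastic gradient $\tilde G_k$
>
> $X_{k+1}\leftarrow X_k-\eta_k\operatorname{msign}(\tilde G_k)$

> **Algorithm 2** Muon
>
> **Input:** as above, and a momentum constant $\beta\in[0,1)$, with $M_{-1}=0$
>
> $M_k\leftarrow\beta M_{k-1}+(1-\beta)\tilde G_k$
>
> $X_{k+1}\leftarrow X_k-\eta_k\operatorname{msign}(M_k)$

These steps are biased. The usual remedy is to average until the noise is smaller than the gradient, either by growing the batch or by sending $\beta\to1$. If both are held fixed, the noise eventually dominates and this argument stops giving information.

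For the entrywise sign, that regime is well understood. A scalar gradient of size $\varepsilon$ changes the sign of a standard Gaussian with probability of order $\varepsilon$. This is enough for an $O(\varepsilon^{-4})$ rate, however the noise is correlated across entries. Does the matrix sign inherit this rate, and if not, what replaces it?

A small example shows the difficulty. Take
$$\tilde G=\varepsilon I+\begin{pmatrix}v_1&v_2\\ v_2&-v_1\end{pmatrix},\qquad v\sim\mathcal N(0,I_2).$$
The eigenvalues are $\varepsilon\pm|v|$. Unless $|v|\le\varepsilon$, the matrix sign is exactly what it would have been with no gradient at all. So the gradient is noticed with probability of order $\varepsilon^2$. Larger matrices allow $\kappa$ independent noise directions to behave in this way, which lowers the probability to order $\varepsilon^\kappa$.

Our main theorem says that *no Gaussian noise hides the gradient to higher order*. Although the noise can have $r^2$ or more degrees of freedom, only about $2\log_2r$ of them can cooperate. From this we obtain matching upper and lower bounds on the convergence rate. We then extend the upper bound to momentum.

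## 2 Related Work

**Sign methods:** Bernstein et al. (2018) use Gauss' inequality to bound the chance of a wrong entrywise sign under unimodal symmetric noise. Bernstein et al. (2019) turn this bound into a small-batch rate. We use the same outer argument, which bounds the alignment of the step with the gradient and then telescopes. We also borrow the former paper's split of normalised momentum into stale gradients and averaged noise. Some condition on the noise is necessary, since skewed noise can cause divergence (Karimireddy et al., 2019). Jakovetić et al. (2023) treat coordinatewise and radial nonlinearities under symmetric noise with positive density near zero.

**Theory of Muon:** Li & Hong (2025), Kovalev (2025) and Pethick et al. (2025) prove $O(\varepsilon^{-4})$ bounds in which averaging increases with the target accuracy, as in the analysis of normalised SGD by Cutkosky & Mehta (2020). Later work covers heavy tails (Yu et al., 2026), inexact polar factors (Choudhury et al., 2026) and separations from SGD (Tao et al., 2026). Closest to our regime, Xie (2026) studies the polar map under gradient noise near an optimum, using Hermite expansions. We are not aware of an earlier determination of the worst-case rate over covariances at fixed batch size and momentum.

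**Lower bounds:** fitting a smooth function to the trajectory of a given method is an idea used by Cartis et al. (2010) and Drori & Shamir (2020). The staircase in Section 4 is of this kind.

**Spaces of invertible matrices:** write a positive integer as $t=2^{4i+j}\cdot(\text{odd})$ with $0\le j\le3$. Its Radon–Hurwitz number is $\rho(t):=8i+2^j$. Put $\rho(t):=0$ if $t$ is not an integer. We rely on two classical results.

**Fact 1** (Radon, 1922; Hurwitz, 1923). *For each positive integer $t$ there is a linear map $A:\mathbb R^{\rho(t)}\to\mathbb R^{t\times t}$ with $A(x)^TA(x)=|x|^2I$.*

**Fact 2** (Adams, Lax & Phillips, 1965). *If every non-trivial real linear combination of $k$ real symmetric $s\times s$ matrices is invertible, then $k\le\rho(s/2)+1$.*

Fact 2 is a consequence of Adams' (1962) solution of the vector field problem. Our exponent is
$$\kappa=\kappa(r):=\max_{1\le s\le r}\rho(s/2)+1 .$$
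The maximum is attained at the largest power of two not exceeding $r$. From the formula for $\rho$ we have $|\kappa-2\lfloor\log_2r\rfloor|\le1$ and $r\le2^\kappa$.

*Table 1. The worst-case number of steps is of order $\varepsilon^{-(2\kappa+2)}$. The entrywise sign needs $O(\varepsilon^{-4})$ at every width.*

| $r$ | 2 | 4 | 8 | 16 | 64 | 256 | 1024 | 4096 |
|---|---|---|---|---|---|---|---|---|
| $\kappa$ | 2 | 3 | 5 | 9 | 11 | 17 | 19 | 25 |
| $2\kappa+2$ | 6 | 8 | 12 | 20 | 24 | 36 | 40 | 52 |

## 3 Convergence Analysis of Spectral Descent

The model has finitely many layers, of shapes $m_j\times n_j$, and $r:=\max_j\min(m_j,n_j)$. We regard the parameter $X$ as one real block-diagonal matrix, so that $\operatorname{msign}$ acts layer by layer. The operator, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$, and $|\cdot|$ is Euclidean length. We write $G_k:=\nabla f(X_k)$.

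**Assumption 1** (Initial gap). *$f(X_0)-\inf f\le\Delta$.*

**Assumption 2** (Smoothness). *$\|\nabla f(X)-\nabla f(X')\|_*\le L\|X-X'\|$ for all $X,X'$.*

This form of smoothness suits steps of bounded operator norm.

**Assumption 3** (Gaussian noise). *$\tilde G_k=G_k+Z_k$. Conditionally on the past, $Z_k$ is a centred Gaussian with $\mathbb E\|Z_k\|\le\sigma$.*

The covariance may be singular, may couple any entries, and may depend on the past. We call the noise *additive* if the $Z_k$ are independent and identically distributed. For additive noise, a batch of size $B$ replaces $\sigma$ with $\sigma/\sqrt B$.

Progress is governed by the *drift* $\mathbb E\langle G,\operatorname{msign}(G+Z)\rangle$. Since $\langle M,\operatorname{msign}M\rangle=\|M\|_*$ and $\|\operatorname{msign}M\|\le1$,
$$\mathbb E\langle G,\operatorname{msign}(G+Z)\rangle\ \ge\ \varphi(G):=\mathbb E\|G+Z\|_*-\mathbb E\|Z\|_* .\tag{1}$$
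The function $\varphi$ is convex and even with $\varphi(0)=0$, so it is non-negative. The question is how flat it can be at the origin. Define
$$p_\sigma(\varepsilon):=\left(\frac{\varepsilon}{1024(\varepsilon+\sigma)}\right)^{\kappa+2}.$$

> **Theorem 1** (Drift of the matrix sign). *Let $Z$ be a centred Gaussian with $\mathbb E\|Z\|\le\sigma$.*
>
> **(a)** *There is $c>0$, depending only on the law of $Z$, such that $\varphi(G)\ge c\|G\|^{\kappa+1}$ whenever $\|G\|\le1$.*
>
> **(b)** *Uniformly over such laws, $\varphi(G)\ge\|G\|\,p_\sigma(\|G\|)$ for all $G\neq0$.*
>
> **(c)** *If $r\ge2$ and $\sigma>0$, there is such a Gaussian $Z^\circ$ and a matrix $P$ with $\|P\|=1$ for which*
> $$\mathbb E\langle\varepsilon P,\operatorname{msign}(\varepsilon P+Z^\circ)\rangle\le\varepsilon\,(4\varepsilon/\sigma)^\kappa\quad\text{for all }\varepsilon>0.$$

Appendix A proves (a) and (b), and Appendix C proves (c). A crude argument would wait for the whole noise matrix to be smaller than $G$. That gives an exponent which grows like the number of entries.

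We wait for much less. Restrict $Z$ to the leading singular subspaces of $G$ and take the symmetric part. We show that $G$ gets noticed whenever this matrix has just *one* small eigenvalue. To see how often that happens, draw $\kappa+1$ independent copies of it. By Fact 2, some unit combination of the copies is singular. By Gaussianity, a uniformly random unit combination has the original distribution. A random point on the $\kappa$-dimensional sphere lands within $\varepsilon$ of the singular combination with probability of order $\varepsilon^\kappa$.

The drift bound gives the following rate, proved in Appendix B.

> **Theorem 2** (Convergence rate at batch size one). *Under Assumptions 1 to 3, fix $\varepsilon>0$ and let $p=p_\sigma(\varepsilon)$. Run Algorithm 1 with*
> $$\eta_k=\frac{p\varepsilon}{L},\qquad K\ge\frac{2L\Delta}{(p\varepsilon)^2}.$$
> *Then $\frac1K\sum_{k<K}\mathbb E\|G_k\|\le2\varepsilon$. If the noise is additive and $\varepsilon\le1$, we may instead take $p=c\,\varepsilon^\kappa$ with $c$ from Theorem 1(a). In that case $O(L\Delta\,\varepsilon^{-2\kappa-2})$ steps suffice.*

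**Remark 1:** the first choice of $p$ requires no knowledge of the covariance and lets it change at every step. The price is an exponent of $2\kappa+6$.

**Remark 2:** $p_\sigma(\varepsilon)$ is convex in $\sigma$. By Jensen's inequality, Theorem 1(b) and the first part of Theorem 2 extend to all mixtures of centred Gaussians with $\mathbb E\|Z\|\le\sigma$. These include multivariate Student noise with finite mean and infinite variance.

## 4 Hiding the Gradient: Matching Lower Bounds

Weak drift at one point does not by itself force slow convergence, since a larger learning rate might make up for it. The next theorem rules this out. Taking $\beta=0$ covers Algorithm 1.

> **Theorem 3** (Lower bound for every schedule). *Let $r\ge2$, and suppose that there are at least two layers or that $r$ is not a power of two. Let $L\Delta\ge96r^2\varepsilon^2$ and $\beta\in[0,1)$. Suppose that*
> $$K\le\max\left\{\frac{L\Delta}{96\varepsilon^2}\left(\frac{(1-\beta)\sigma}{4\varepsilon}\right)^{2\kappa},\ \ \frac12\left(\frac{\sqrt{1-\beta}\,\sigma}{3\varepsilon}\right)^{\kappa}\right\}.$$
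> *For any fixed learning rates $\eta_0,\dots,\eta_{K-1}>0$ there is an $f$ satisfying Assumptions 1 and 2 with the following property. Under additive noise $Z^\circ$, with probability at least $1/2$, Algorithm 2 has $\|G_k\|\ge\varepsilon$ for every $k\le K$.*

The law of $Z^\circ$ does not depend on $\varepsilon$. So Theorems 2 and 3 together show that the worst-case exponent under additive Gaussian noise is exactly $2\kappa+2$.

The proof, in Appendix C, sets two effects against each other. The main block of the parameter moves downhill only on a fraction $q\approx\varepsilon^\kappa$ of the steps, which lowers $f$ by about $\varepsilon q\eta$ per step. Meanwhile one spare entry climbs a staircase fitted to the schedule, which raises $f$ by about $L\eta^2$ per step. No choice of $\eta$ gives net progress beyond order $(\varepsilon q)^2/L$.

**Remark:** for a single layer with $r\ge4$ a power of two, making room for the spare entry gives the same theorem with $\kappa(r-1)\ge\kappa(r)-4$ in place of $\kappa(r)$.

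One might try adaptive learning rates, or let many workers vote with their matrix signs. Neither restores an exponent that is independent of width.

> **Theorem 4** (Lower bound for every use of matrix signs). *Let $r\ge2$ and $L\Delta\ge r^2\varepsilon^2$. Consider any randomised algorithm that adaptively queries points $X$ and is told only $\operatorname{msign}(\nabla f(X)+Z^\circ)$, with fresh noise each time. If it makes at most $\frac14(\sigma/2\varepsilon)^\kappa$ queries, then for some $f$ satisfying Assumptions 1 and 2 its output has gradient norm at least $\varepsilon$ with probability at least $3/8$.*

## 5 Extending the Upper Bound to Momentum

Momentum correlates the current point with the noise in the current step. We remove the correlation by comparing with a gradient from $\ell$ steps earlier. The discontinuity of $\operatorname{msign}$ causes no trouble, because the right side of (1) involves only norms.

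> **Theorem 5** (Convergence rate of Muon). *Under Assumptions 1 to 3 with additive noise, fix $\beta\in[0,1)$ and $\varepsilon\in(0,1]$. Let $p$ be either $c\,\varepsilon^\kappa$ or $p_{\sigma_\beta}(\varepsilon)$, where $\sigma_\beta:=\sigma\sqrt{2(1-\beta)}$. Put $\sigma_*:=\mathbb E\|Z_0\|_*$ and run Algorithm 2 with*
> $$\ell=\left\lceil\frac{\log\big(e+8\sigma_*/(p\varepsilon)\big)}{1-\beta}\right\rceil,\qquad\eta_k=\frac{p\varepsilon}{14L\ell},\qquad K\ge\ell\max\left\{1,\frac{112L\Delta}{(p\varepsilon)^2}\right\}.$$
> *Then $\frac1K\sum_{k<K}\mathbb E\|G_k\|\le2\varepsilon$.*

The proof is in Appendix D.

**Remark 1:** for fixed $\beta$ this gives $O(\varepsilon^{-2\kappa-2}\log(1/\varepsilon))$ steps, which matches Theorem 3 up to the logarithm. Taking $1-\beta$ of order $\varepsilon^2/\sigma^2$ recovers the familiar $\varepsilon^{-4}$ rate, up to a logarithm and a polynomial in $r$.

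**Remark 2:** Theorem 3 shows that this much averaging is essentially necessary. If the batch size $B$ satisfies $(1-\beta)/B\ge\varepsilon^{2-\gamma}$ for some $\gamma>0$, then $\Omega(\varepsilon^{-\gamma\kappa/2})$ steps are needed. This exponent is unbounded in the width.

## 6 Discussion

Our results concern the worst covariance, and we do not claim that real training noise resembles $Z^\circ$. For a fixed non-singular covariance, our proof gives $\varphi(G)\ge c\|G\|^2$ near the origin (see the end of Appendix A), and hence an $O(\varepsilon^{-4})$ rate. That constant cannot be uniform over covariances, because $\varphi$ is continuous in the covariance and Theorem 1(c) holds in the limit.

Three questions remain open. First, the exponent that holds uniformly over changing covariances is only located between $2\kappa+2$ and $2\kappa+6$. Second, our argument uses rotation invariance across independent copies, so it does not reach general symmetric log-concave noise. Third, we analyse the exact matrix sign, whereas implementations approximate it by a polynomial iteration.

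## 7 Conclusion

At fixed batch size and momentum, orthogonalised updates converge under every additive Gaussian noise, with worst-case exponent $2\kappa+2=4\log_2r+O(1)$. The exponent is set by the largest linear space of symmetric matrices in which every non-zero element is invertible. Such a space supplies noise that hides the gradient, and the absence of any larger space guarantees that the gradient is noticed often enough.

## A Proving the drift inequality

Write $\operatorname{sym}(A):=(A+A^T)/2$. For symmetric $Y$, let $\mu(Y)$ be the smallest absolute value of an eigenvalue. This function is 1-Lipschitz in operator norm. The choices of $\theta$ and $W$ below are made from non-empty semialgebraic sets, so they can be made measurably.

**Lemma A.1** (Small eigenvalues are not rare). *Let $Z$ be a centred Gaussian matrix with $\mathbb E\|Z\|\le\sigma$. Let $Y$ be a linear map into symmetric $s\times s$ matrices, with $s\le r$ and $\|Y(A)\|\le\|A\|$ for all $A$. For $0<t\le4\sigma$,*
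$$\mathbb P\big[\mu(Y(Z))\le t\ \text{ and }\ \|Z\|\le4(\kappa+1)\sigma\big]\ \ge\ \frac18\left(\frac t{8\sigma}\right)^\kappa .$$

*Proof.* Let $Z^{(0)},\dots,Z^{(\kappa)}$ be independent copies of $Z$, and write $Z[x]:=\sum_ix_iZ^{(i)}$. Let $\xi\sim\mathcal N(0,I_{\kappa+1})$ be independent of them. Conditionally on $\xi$, the matrix $Z':=Z[\xi]/|\xi|$ has the law of $Z$.

Since $\kappa+1>\rho(s/2)+1$, Fact 2 gives a unit vector $\theta$, depending only on the copies, with $Y(Z[\theta])$ singular. Decompose $\xi=z\theta+\zeta$ with $\zeta\perp\theta$. Given the copies, $z$ and $\zeta$ are independent standard Gaussians of dimensions $1$ and $\kappa$. For $\lambda\in(0,1]$ define the event
$$\mathcal E_\lambda:=\Big\{\textstyle\sum_i\|Z^{(i)}\|\le4(\kappa+1)\sigma,\quad\|Z[\zeta]\|\le4\lambda\sigma\sqrt{\kappa+1}\Big\}.$$

Jensen's inequality in $z$ gives $\mathbb E\|Z[\zeta]\|\le\mathbb E\|Z[\xi]\|\le\sigma\sqrt{\kappa+1}$. Two uses of Markov's inequality then give $\mathbb P[\mathcal E_1]\ge1/2$. Dilating a set in $\mathbb R^\kappa$ by $\lambda\le1$ multiplies its standard Gaussian measure by at least $\lambda^\kappa$. Applying this to $\zeta$, given the copies, yields $\mathbb P[\mathcal E_\lambda]\ge\lambda^\kappa/2$.

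The variable $z$ is independent of $\mathcal E_\lambda$. The standard lower bound on the Gaussian tail gives
$$\mathbb P\big[|z|\ge\sqrt{\kappa+1}\big]\ge\sqrt{\frac2\pi}\,\frac{\sqrt{\kappa+1}}{\kappa+2}\,e^{-(\kappa+1)/2}\ge2^{-\kappa-2}.$$
The last inequality holds at $\kappa=1$, and each increment of $\kappa$ multiplies the middle expression by at least $e^{-1/2}\sqrt{3/4}>1/2$.

When both events occur, $\|Z'\|\le\sum_i\|Z^{(i)}\|\le4(\kappa+1)\sigma$ and $\mu(Y(Z'))\le\|Z[\zeta]\|/|\xi|\le4\lambda\sigma$. Take $\lambda=t/(4\sigma)$. ∎

We now reduce to one layer. The function $\varphi$ is a sum of non-negative terms, one per layer, and $\|G\|$ is the largest of the layer norms. So it suffices to treat a single layer, where $G$ has rank at most $r$. Pad its matrices with zeros to make them square. Define
$$d_G(Z):=\tfrac12\|Z+G\|_*+\tfrac12\|Z-G\|_*-\|Z\|_*\ \ge0 .$$
By symmetry of the noise, $\varphi(G)=\mathbb E\,d_G(Z)$. Also $|d_G(Z)-d_{G'}(Z)|\le\|G-G'\|_*$.

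For each $Z$ fix a polar decomposition $Z=WH$, with $W$ orthogonal and $H\succeq0$. Put
$$a_G(Z):=\|W^TG-G^TW\|_F .$$

Let $G\ne0$ have singular values $g=g_1\ge g_2\ge\cdots$, continued by zeros. The differences $g_i-g_{i+1}$ over indices with $g_i\ge g/2$ sum to more than $g/2$. Hence some $s\le r$ satisfies
$$g_s\ge g/2,\qquad g_s-g_{s+1}\ge g/(2r).$$
Let $U$ and $V$ hold the first $s$ left and right singular vectors, and set $Y_G(Z):=\operatorname{sym}(U^TZV)$. This map meets the conditions of Lemma A.1.

**Lemma A.2** (Flatness forces a spectral gap). *Write $d=d_G(Z)$, $a=a_G(Z)$, $\Lambda=\|Z\|+g$ and $\alpha=2ra/g$. Then*

*(i) $d\ge a^2/(8\Lambda)$;*

*(ii) if $\alpha<1$, then $\mu(Y_G(Z))\ge g/2-\sqrt2\,\alpha g-\alpha^2\Lambda/2-d$.*

*Proof.* Put $S=W^TG$ and $N_\pm=H\pm S$. We have $\|N_\pm\|_*=\|Z\pm G\|_*$ and $\operatorname{tr}H=\|Z\|_*$. So the non-negative numbers $e_\pm:=\|N_\pm\|_*-\operatorname{tr}N_\pm$ sum to $2d$.

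For (i), let $N$ be whichever of $N_\pm$ has the smaller value $e\le d$. Take a polar decomposition $N=QR$. Then
$$\|(Q-I)R^{1/2}\|_F^2=2\operatorname{tr}R-2\operatorname{tr}(QR)=2e .$$
Since $\|R\|\le\Lambda$, this gives $\|N-R\|_F\le\sqrt{2e\Lambda}$. As $R$ and $H$ are symmetric, $a=\|N-N^T\|_F\le2\sqrt{2d\Lambda}$.

We prove (ii) in three steps.

*Step 1: $H$ dominates $S$.* If $|w|\le1$ then $\|I-2ww^T\|\le1$, so $\|N_\pm\|_*\ge\operatorname{tr}N_\pm-2w^TN_\pm w$. Thus $w^TN_\pm w\ge-e_\pm/2\ge-d$, which means
$$w^THw\ge|w^TSw|-d.\tag{2}$$

*Step 2: the left and right singular vectors of $S$ nearly agree up to sign.* Put $\tilde U=W^TU$ and $T=\tilde UV^T$. Let $\psi$ be the odd function that is $0$ on $[0,g_{s+1}]$, is $1$ on $[g_s,\infty)$, and is linear in between. It is $(2r/g)$-Lipschitz. For symmetric matrices $A,A'$ with orthonormal eigenpairs $(\lambda_i,x_i)$ and $(\lambda_j',x_j')$,
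$$\|\psi(A)-\psi(A')\|_F^2=\sum_{i,j}\big(\psi(\lambda_i)-\psi(\lambda_j')\big)^2\langle x_i,x_j'\rangle^2\le(2r/g)^2\|A-A'\|_F^2 .$$
Write $\mathcal D(S)=\left(\begin{smallmatrix}0&S\\S^T&0\end{smallmatrix}\right)$. Then $\psi(\mathcal D(S))=\mathcal D(T)$ and $\psi(\mathcal D(S^T))=\mathcal D(T^T)$. It follows that $\|T-T^T\|_F\le\alpha$.

Let $O=V^T\tilde U$, and let $x\in\mathbb R^s$ be a unit vector. We have $(T-T^T)Vx=\tilde Ux-VO^Tx$ and $(T-T^T)\tilde Ux=\tilde UOx-Vx$. Split these vectors along the ranges of $V$ and $\tilde U$ respectively, and their orthogonal complements. This gives
$$1-|Ox|^2+|(O-O^T)x|^2\le\alpha^2,\qquad1-|O^Tx|^2+|(O-O^T)x|^2\le\alpha^2 .$$
By the parallelogram law,
$$|\operatorname{sym}(O)x|^2=\tfrac12|Ox|^2+\tfrac12|O^Tx|^2-\tfrac14|(O-O^T)x|^2\ge1-\alpha^2 .$$
So every eigenvalue of $\operatorname{sym}(O)$ has absolute value at least $\sqrt{1-\alpha^2}\ge1-\alpha^2>0$. Let $E_+$ and $E_-$ be its positive and negative spectral subspaces. Their dimensions sum to $s$.

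*Step 3: the quadratic form of $Y_G(Z)$ on $E_\pm$.* Take a unit $x\in E_\pm$, and put $u=\pm\tilde Ux$ and $v=Vx$. Then $\langle u,v\rangle=\pm x^T\operatorname{sym}(O)x\ge1-\alpha^2$. So $w=(u+v)/2$ and $w'=(u-v)/2$ satisfy $|w|\le1$ and $|w'|\le\alpha/\sqrt2$. Moreover
$$|u^TSv|=x^TU^TGVx\ge g/2,\qquad|w^TSw-u^TSv|\le2g|w'|\le\sqrt2\,\alpha g .$$
Combining these with (2),
$$\pm x^TY_G(Z)x=u^THv=w^THw-w'^THw'\ge g/2-\sqrt2\,\alpha g-d-\alpha^2\Lambda/2 .$$
Call the right side $\mu_0$. If $\mu_0\le0$ there is nothing to prove. Otherwise the Courant–Fischer theorem gives $\dim E_+$ eigenvalues that are at least $\mu_0$ and $\dim E_-$ that are at most $-\mu_0$. This accounts for all $s$ eigenvalues. ∎

*Proof of Theorem 1(a).* Let $\mathcal F$ be the linear space of matrices $G$, of the layer's shape, for which $a_G(Z)=0$ almost surely. The function
$$\mathcal Q(G):=\mathbb E\left[\frac{a_G(Z)^2}{8(\|Z\|+1)}\right]$$
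is a finite positive semidefinite quadratic form with kernel $\mathcal F$. So there is $c_1>0$ with $\mathcal Q(G)\ge c_1\operatorname{dist}(G,\mathcal F)^2$, where distance is in nuclear norm. Let $0<g=\|G\|\le1$.

If $\operatorname{dist}(G,\mathcal F)\ge g/10$, then Lemma A.2(i) gives $\varphi(G)\ge\mathcal Q(G)\ge c_1g^2/100\ge c_1g^{\kappa+1}/100$.

Otherwise choose $G'\in\mathcal F$ with $\|G-G'\|_*\le g/10$, so that $\|G'\|\ge0.9g$. Almost surely, Lemma A.2(ii) applies to $G'$ with $\alpha=0$. Whenever $\mu(Y_{G'}(Z))\le g/4$, it gives $d_{G'}(Z)\ge0.45g-0.25g$, and hence $d_G(Z)\ge g/10$. Lemma A.1, with $\sigma+1$ in place of $\sigma$, now yields
$$\varphi(G)\ge\frac g{80}\left(\frac g{32(\sigma+1)}\right)^\kappa .$$
Take the smallest constant over the two cases and over the layers. ∎

*Proof of Theorem 1(b).* We first claim that
$$\mu(Y_G(Z))\le g/4\quad\Longrightarrow\quad d\ge\frac{g^3}{2^{12}r^2\Lambda^2}.$$
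If $d$ were smaller, Lemma A.2(i) would give $\alpha^2\le32r^2d\Lambda/g^2\le g/(128\Lambda)\le1/128$. Part (ii) would then give $\mu(Y_G(Z))\ge g(\frac12-\frac18-\frac1{256}-\frac1{4096})>g/4$. This proves the claim.

Apply Lemma A.1 with $t=g/4$ and with $\sigma+g$ in place of $\sigma$. On its event, $\Lambda\le5(\kappa+1)(\sigma+g)$. Therefore
$$\varphi(G)\ge\frac18\left(\frac g{32(\sigma+g)}\right)^{\kappa}\frac{g^3}{2^{12}\cdot25\,r^2(\kappa+1)^2(\sigma+g)^2}.$$
Both $r$ and $\kappa+1$ are at most $2^\kappa$. So $8\cdot32^\kappa\cdot2^{12}\cdot25\,r^2(\kappa+1)^2\le2^{9\kappa+20}\le1024^{\kappa+2}$, as required. ∎

Finally we justify the claim in Section 6 about non-singular covariances. A $1\times1$ layer is covered by part (a) with $r=1$. For any other layer, transpose so that its shape is $m\times n$ with $m\le n$ and $n\ge2$. Almost surely $W^TG=\operatorname{msign}(Z)^TG$, and the support of $\operatorname{msign}(Z)$ is the set of all matrices with orthonormal rows. These span $\mathbb R^{m\times n}$. So $G\in\mathcal F$ makes $A^TG$ symmetric for every $A\in\mathbb R^{m\times n}$, and rank-one choices of $A$ force $G=0$. Only the first case in the proof of (a) occurs, and it gives $\varphi(G)\ge c\|G\|^2$.

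## B Proving the convergence rate of spectral descent

*Proof of Theorem 2.* For either choice of $p$, Theorem 1 gives $\varphi(G)\ge p\varepsilon$ when $\|G\|=\varepsilon$. Convexity and $\varphi(0)=0$ extend this to $\varphi(G)\ge p\|G\|$ when $\|G\|\ge\varepsilon$. Since $\varphi\ge0$,
$$\varphi(G)\ge p\,(\|G\|-\varepsilon)\quad\text{for all }G.\tag{3}$$
For a step $X_{k+1}=X_k-\eta W_k$ with $\|W_k\|\le1$, Assumption 2 gives
$$f(X_{k+1})\le f(X_k)-\eta\langle G_k,W_k\rangle+L\eta^2/2.\tag{4}$$
Condition on the past and apply (1) and (3) to the conditional law of $Z_k$. Taking expectations and summing over $k<K$ gives
$$p\left(\frac1K\sum_{k<K}\mathbb E\|G_k\|-\varepsilon\right)\le\frac\Delta{\eta K}+\frac{L\eta}2\le p\varepsilon.\qquad∎$$

## C Proving the lower bounds

Let $s\ge2$ be the largest power of two not exceeding $r$, so that $\kappa=\rho(s/2)+1$. Take $A$ from Fact 1 with $t=s/2$. For $v=(v',v_\kappa)\in\mathbb R^\kappa$ define
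$$\Gamma(v):=\begin{pmatrix}v_\kappa I&A(v')\\A(v')^T&-v_\kappa I\end{pmatrix}.$$
This matrix is symmetric and traceless, and $\Gamma(v)^2=|v|^2I$. Its eigenvalues are $\pm|v|$, so
$$\operatorname{msign}(tI+\Gamma(v))=\Gamma(v)/|v|\quad\text{whenever }|v|>|t|.\tag{5}$$

Place this $s\times s$ block inside a layer, with zeros elsewhere. Let $P$ be the identity on the block. Set $Z^\circ:=\Gamma(v)$ with $v\sim\mathcal N(0,\sigma^2I/\kappa)$, so that $\mathbb E\|Z^\circ\|=\mathbb E|v|\le\sigma$.

The unit ball of $\mathbb R^\kappa$ has volume at most $(2\pi e/\kappa)^{\kappa/2}$. Bounding the density by its maximum, a Gaussian $v$ with any mean and with covariance $\tau^2\sigma^2I/\kappa$ satisfies
$$\mathbb P[\,|v|\le\varepsilon\,]\le\big(\sqrt e\,\varepsilon/(\tau\sigma)\big)^\kappa.\tag{6}$$

*Proof of Theorem 1(c).* By (5), the inner product vanishes when $|v|>\varepsilon$. Otherwise it is at most $s\varepsilon\le2^\kappa\varepsilon$. Apply (6) with $\tau=1$. ∎

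For the remaining proofs, translate so that $X_0=0$ and put $b:=s\varepsilon$. Define a cutoff $\chi$ by $\chi(t)=t$ for $t\ge-\Delta/2$, with $\chi'$ linear on $[-3\Delta/2,-\Delta/2]$ and zero from $-3\Delta/2$ downwards. Then $\chi\ge-\Delta$, $0\le\chi'\le1$, and $\chi'$ is $(1/\Delta)$-Lipschitz.

*Proof of Theorem 3.* The shape condition provides an entry of the parameter that shares no row or column with the block. Let $E$ be the matrix with a single $1$ in that entry.

*The objective.* Put
$$\lambda:=\frac L{12b^2},\qquad x_k:=\lambda b\eta_k,\qquad y_k:=\sum_{j<k}\eta_j .$$
Define a staircase $h$ by $h(0)=0$ and
$$h(y_k+t\eta_k)=h(y_k)+\frac{\min(x_k,x_k^2)}\lambda\,(3t^2-2t^3),\qquad0\le t\le1,\quad k<K,$$
and extend it by constants outside $[0,y_K]$. Then $h'(y_k)=0$, $|h'|\le3b/2$, and $h'$ is Lipschitz with constant $6\lambda b^2=L/2$. Choose $0<\delta\le\min\{\varepsilon,\Delta/(4y_K)\}$ and set
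$$F(X):=\varepsilon\langle P,X\rangle+h(\langle E,X\rangle)-\delta\langle E,X\rangle,\qquad f:=\chi\circ F .$$
We have $f(0)=0$ and $f\ge-\Delta$. Since $\|\nabla F\|_*\le3b$, the smoothness constant of $f$ is at most $L/2+9b^2/\Delta\le L$. So Assumptions 1 and 2 hold.

*The trajectory.* Rescaling $M_k$ does not change its matrix sign, so we may replace it with
$$\hat M_k=\sum_{j=0}^kw_{k,j}\tilde G_{k-j},\qquad w_{k,j}:=\frac{(1-\beta)\beta^j}{1-\beta^{k+1}},\qquad\sum_jw_{k,j}=1.\tag{7}$$
Write $Z_k=\Gamma(v_k)$ and $\bar v_k=\sum_jw_{k,j}v_{k-j}$. Define, in terms of the noise alone,
$$I_k:=\mathbb 1[\,|\bar v_k|\le\varepsilon\,],\qquad R_k:=\sum_{j<k,\ x_j\le1}(x_jI_j-x_j^2).$$
Let $D:=\lambda\Delta/4=L\Delta/(48b^2)$, and note that $D\ge2$.

Suppose that $R_k\le D$ for all $k\le K$. We show by induction that $\langle E,X_k\rangle=y_k$ and $F(X_k)\ge-\Delta/2$. These two statements imply $G_k=\varepsilon P-\delta E$, and hence $\|G_k\|=\varepsilon$.

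They hold at $k=0$. Suppose they hold up to step $k<K$. Then for each $j\le k$ we have $\hat M_j=\varepsilon P+\Gamma(\bar v_j)-\delta E$. Its matrix sign equals $-1$ in the spare entry, so $\langle E,X_{k+1}\rangle=y_{k+1}$. By (5), the inner product of this matrix sign with $P$ is at most $sI_j$. Therefore
$$F(X_{k+1})\ge\frac1\lambda\sum_{j\le k}\big(\min(x_j,x_j^2)-x_jI_j\big)-\delta y_{k+1}\ge-\frac{R_{k+1}}\lambda-\frac\Delta4\ge-\frac\Delta2 .$$
The middle inequality drops the terms with $x_j>1$, which are non-negative. This completes the induction.

*The first bound on $K$.* Since $w_{k,0}\ge1-\beta$, (6) shows that $I_k=1$ has conditional probability at most $q:=(2\varepsilon/((1-\beta)\sigma))^\kappa$ given the past. For $0\le x\le1$,
$$\mathbb E\big[e^{xI_k-x^2}\mid\text{past}\big]\le\big(1+q(e^x-1)\big)e^{-x^2}\le e^{2qx-x^2}\le e^{q^2}.$$
So $\exp(R_k-kq^2)$ is a supermartingale. Since $b\le2^\kappa\varepsilon$, the first bound on $K$ implies $Kq^2\le D/2$. Ville's maximal inequality gives $\mathbb P[\max_{k\le K}R_k>D]\le e^{-D/2}<1/2$.

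*The second bound on $K$.* We have
$$\sum_jw_{k,j}^2=\frac{1-\beta}{1+\beta}\cdot\frac{1+\beta^{k+1}}{1-\beta^{k+1}}\ge\frac{1-\beta}2 .$$
So (6) gives $\mathbb P[I_k=1]\le(3\varepsilon/(\sigma\sqrt{1-\beta}))^\kappa$. By a union bound, with probability at least $1/2$ we have $I_k=0$ for all $k<K$. On that event $R_k\le0$ throughout. ∎

*Proof of Theorem 4.* Let $f_\pm(X):=\chi(\pm\varepsilon\langle P,X\rangle)$. Both functions satisfy Assumption 1, and both have smoothness constant at most $b^2/\Delta\le L$. Their gradients always have the form $tP$ with $|t|\le\varepsilon$.

Run the algorithm on both functions, with the same noise and the same internal randomness. By (6) and a union bound, with probability at least $3/4$ every noise draw has $|v|>\varepsilon$. In that case (5) shows that the two runs receive identical answers, so they return the same point $\hat X$. One of $\pm\langle P,\hat X\rangle$ is non-negative, and the corresponding function has gradient norm $\varepsilon$ at $\hat X$. For one of the two functions this happens with probability at least $3/8$. ∎

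## D Analysis for Muon

*Proof of Theorem 5.* Write $\eta$ for the constant learning rate and use the normalised momentum (7). Fix $k\ge\ell$ and decompose $\hat M_k=G_{k-\ell}+N_k+E_k$, where
$$N_k:=\sum_{j<\ell}w_{k,j}Z_{k-j},\qquad E_k:=\sum_{j=0}^kw_{k,j}(G_{k-j}-G_{k-\ell})+\sum_{j=\ell}^kw_{k,j}Z_{k-j}.$$

*The error term.* Steps have operator norm at most $\eta$, so $\|G_i-G_j\|_*\le L\eta|i-j|$. The weights form a truncated geometric distribution. Hence $\sum_jjw_{k,j}\le\beta/(1-\beta)\le\ell$ and $\sum_{j\ge\ell}w_{k,j}\le\beta^\ell$. It follows that
$$\mathbb E\|E_k\|_*\le2L\eta\ell+\beta^\ell\sigma_* .$$
The choice of $\ell$ ensures that $\beta^\ell\le1/e$ and $\beta^\ell\sigma_*\le p\varepsilon/8$.

*The noise term.* The matrix $N_k$ is independent of $G_{k-\ell}$. It has the law of $\tau Z_0$ for some $\tau>0$ with $\tau^2\le w_{k,0}\le\min\{1,2(1-\beta)\}$. Let $\varphi_k$ be the function in (1) for this law.

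By convexity, $\varphi_k(G)=\tau\varphi(G/\tau)\ge\varphi(G)$. So (3) holds for $\varphi_k$ with $p=c\,\varepsilon^\kappa$. Since $\mathbb E\|N_k\|\le\sigma_\beta$, Theorem 1(b) shows that it also holds with $p=p_{\sigma_\beta}(\varepsilon)$.

*The drift.* Let $W_k=\operatorname{msign}(\hat M_k)$. Then
$$\langle G_{k-\ell},W_k\rangle\ge\|\hat M_k\|_*-\|N_k+E_k\|_*\ge\|G_{k-\ell}+N_k\|_*-\|N_k\|_*-2\|E_k\|_* .$$
Replacing $G_{k-\ell}$ by $G_k$ on the left costs at most $L\eta\ell$. Therefore
$$\mathbb E\langle G_k,W_k\rangle\ge p\big(\mathbb E\|G_{k-\ell}\|-\varepsilon\big)-5L\eta\ell-p\varepsilon/4.\tag{8}$$

*Summation.* By (4), a step from $X_0$ of length $\|G_0\|_*/L$ along $-\operatorname{msign}(G_0)$ lowers $f$ by at least $\|G_0\|_*^2/(2L)$. So $\|G_0\|_*\le\sqrt{2L\Delta}$. Since $\|X_\ell-X_0\|\le\eta\ell$, smoothness gives
$$f(X_\ell)-\inf f\le\Delta+\sqrt{2L\Delta}\,\eta\ell+L\eta^2\ell^2/2\le2\Delta+L\eta^2\ell^2 .$$
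For the analysis, continue the run for $\ell$ further steps. Sum (4) over $\ell\le k<K+\ell$, insert (8), and use $K\ge\ell$. This gives
$$p\left(\frac1K\sum_{k<K}\mathbb E\|G_k\|-\varepsilon\right)\le\frac{2\Delta}{\eta K}+7L\eta\ell+\frac{p\varepsilon}4\le\frac{p\varepsilon}4+\frac{p\varepsilon}2+\frac{p\varepsilon}4=p\varepsilon.\qquad∎$$
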